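# FUSION OF SYMMETRIC LOG-CONCAVE GAUSSIAN MIXTURES: A SQUARE-ROOT LAW FOR VARIANCE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When belief propagation fuses sufficiently informative Gaussian soft decisions, its variances converge on every sensor network. This paper determines how far that guarantee extends to a class of Gaussian mixtures. The targets are independent standard normal variables, each sensor observes its targets in Gaussian noise of variance $\sigma^2$, and its report has an even log-concave likelihood. Belief propagation runs in parallel, without damping, from even log-concave messages, so its means are exact at every iteration. Suppose that each target is seen by at most $\Delta\ge3$ sensors. We show that the variances converge on every topology if $\sigma^2>\sqrt{\Delta-1}+5$, however many targets a sensor covers. For every $\sigma^2<\sqrt{\Delta-1}-1$, we construct a network of energy detectors on which they oscillate forever. The critical noise variance is therefore $\sqrt\Delta+O(1)$. At low noise, we also obtain chaotic variances with six sensors and many targets, and oscillating variances with three targets and many sensors.

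## 1. INTRODUCTION

A sensor network can fuse its data by letting each sensor summarize its evidence as a posterior density, called a soft decision, and then running belief propagation on the graph of sensors and targets. For Gaussian soft decisions, Liu and Moura [1] give two results, under a lower bound on the soft decisions' precision matrices. The variances converge on any topology. The means converge, to the true means, when a certain matrix $T$ has spectral radius below one. They propose extending these results to Gaussian mixtures. This paper finds the limit of such an extension for the first result.

Gaussian message variances do not depend on the means. The first result of [1] therefore amounts to saying that belief propagation converges when the soft decisions and initial messages are symmetric about the origin. We keep this symmetry, and we also keep log-concavity. Any failure then belongs to the variances, since the means are exact and the posterior is strongly log-concave.

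For Gaussian models, the earlier results are those of Rusmevichientong and Van Roy [2] for two sensors and of Weiss and Freeman [3] for pairwise graphs. Du et al. [4] later proved that the message covariances converge in vector-valued linear Gaussian models at any noise level. Thus the Gaussian theory has no noise threshold for the variances.

For non-Gaussian models, Mooij and Kappen [5] give weak-coupling conditions for discrete variables, and Moallemi and Van Roy [6] treat convex min-sum under scaled diagonal dominance. On regular trees with pair interactions, Lacker and Zhang [7] prove that the fixed point is unique when the confinement dominates the interaction. Gamarnik and Ramanan [8] show that one log-concave model, the continuous hardcore model, has no phase transition on such trees. Oscillation is familiar for discrete variables [9].

However, a condition that gives convergence from arbitrary initial messages must also control the means. In our model, we show that this requires $\sigma^2\ge\Delta-2$ in the worst case, so such conditions cannot locate a threshold of order $\sqrt\Delta$. We know of no earlier determination of this threshold, nor of an earlier example of oscillating variances with symmetric log-concave soft decisions.

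Section 2 presents Theorem 1, which gives convergence at high noise. Its main outside ingredient is the Poincaré inequality for even functions of Cordero-Erausquin, Fradelizi, and Maurey [10]. Section 3 presents Theorem 2, a lower bound that matches Theorem 1 up to an additive constant, and Theorems 3 and 4, which give the further examples. There we adapt Csiszár's entropy argument for conditional limits [11] and the interval-covering argument of Li and Yorke [12].

## 2. CONVERGENCE OF MESSAGE VARIANCES

Write $\varphi_v$ for the $\mathcal N(0,v)$ density, $\varphi=\varphi_1$, and $Z$ for a standard normal variable or vector. The targets $x_1,\dots,x_m$ are independent with density $\varphi$. Sensor $i\in\{1,\dots,n\}$ covers a set $S_i$ of targets and measures $y_i=x_{S_i}+\sigma Z_i$, where $\sigma>0$ and the noises are independent.

Given $y_i$, the sensor's report has likelihood $\ell_i(y_i)$. We assume that $\ell_i$ is *admissible*: it is log-concave, it satisfies $\ell_i(-y)=\ell_i(y)$, and it is not almost everywhere zero. For example, an energy detector that raises no alarm has the indicator of a ball as its likelihood. The soft decision is

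$$p_i^*(x)\propto L_i(x)\prod_{j\in S_i}\varphi(x_j),\qquad L_i(x)=E\,\ell_i(x+\sigma Z).$$

This is a continuous mixture of the Gaussians $\mathcal N\big(\frac{y}{1+\sigma^2},\frac{\sigma^2}{1+\sigma^2}I\big)$, with an even log-concave mixing density in $y$. Every centered Gaussian soft decision with $I\preceq\Sigma_i^{-1}\prec(1+\sigma^{-2})I$ has this form.

Let $M_{ij}$ be the message from sensor $i$ to target $j$, divided by the prior. The iteration of [1, Eq. (2)] reads

$$M_{ij}^{(k+1)}(x_j)\propto\int L_i(x)\prod_{l\in S_i\setminus j}\nu_{il}^{(k)}(x_l)\,dx_l,\qquad \nu_{il}^{(k)}\propto\varphi\prod_{i'\ne i:\ l\in S_{i'}}M_{i'l}^{(k)}.\tag{1}$$

The belief at target $j$ is proportional to $\varphi\prod_{i:\,j\in S_i}M_{ij}^{(k)}$, and we denote its variance by $V_j^{(k)}$. We take admissible initial messages. All beliefs are then even, so their means equal the true posterior means, which are zero.

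Call a density *$c$-log-concave* if it is $e^{-c|y|^2/2}$ times a log-concave function. We use four known facts.

* **(F1)** Marginals of log-concave functions are log-concave [13].
* **(F2)** Under a $c$-log-concave density, $\operatorname{Var}H\le c^{-1}E|\nabla H|^2$ for locally Lipschitz $H$ [14].
* **(F3)** If the density and the smooth function $H$ are also even, then $\operatorname{Var}H\le(2c)^{-1}E|\nabla H|^2$ [10].
* **(F4)** Two nondecreasing functions of $|X|$ have nonnegative covariance (Chebyshev). Hence, deleting an even log-concave factor from a density on $\mathbb R$ and renormalizing cannot decrease the mean of a nondecreasing function of $|X|$.

We apply (F3) only when $H$ and $\nabla H$ grow at most exponentially. The case of a nonsmooth density then follows from the smooth case, by convolving the log-concave factor with a narrow Gaussian and using dominated convergence.

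Put $s=\sigma^{-2}$ and $\kappa=1+s$. After one iteration, each message is the convolution of $\varphi_{\sigma^2}$ with an admissible function, by (F1). Its exponent $U=-\log(M/M(0))$ satisfies $0\le U''\le s$, so it lies in the convex set

$$\mathcal U=\{U\in C^1(\mathbb R):\ U\text{ even and convex},\ U(0)=0,\ U'\text{ is }s\text{-Lipschitz}\}.$$

In the estimates of this section, assume $s\le1/6$. We measure even perturbations by

$$\|g\|=\sup_{x>0}\frac{|g'(x)|}{w(x)},\qquad w(x)=x\,e^{2\kappa sx^2}.$$

In this metric, $\mathcal U$ has diameter at most $s$. It is complete, because its defining conditions survive locally uniform convergence of derivatives.

**A Single Sensor.** Fix a sensor and drop its index. Its incoming densities are $\nu_j\propto\varphi e^{-W_j}$, where each $W_j$ is a finite sum of elements of $\mathcal U$. Let $(X,Y)$ have density proportional to

$$\ell(\sigma y)\prod_j\nu_j(x_j)\,\varphi(y_j-\sqrt s\,x_j).\tag{2}$$

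Given $Y=y$, the $X_j$ are independent, with $\kappa$-log-concave densities proportional to

$$\exp\big(-\kappa x^2/2-W_j(x)+\sqrt s\,y_jx\big).\tag{3}$$

Let $\omega_j(y_j)$ be the integral of (3), scaled so that $\omega_j(0)=1$. This function is even, and (F2) gives

$$0\le(\log\omega_j)''=s\operatorname{Var}(X_j\mid Y_j)\le s/\kappa.\tag{4}$$

The density of $Y$ is proportional to $\ell(\sigma y)\prod_j\varphi(y_j)\omega_j(y_j)$. By (4), it is even and $(1/\kappa)$-log-concave. By (F1), the density of $Y_j$ is proportional to $h_j\varphi\,\omega_j$ with $h_j$ admissible, so it too is $(1/\kappa)$-log-concave.

A perturbation of an incoming density travels from $X_l$ to $Y_l$, then to $Y_j$, and then to $X_j$. The next three lemmas bound these three steps.

**Lemma 1.** *Let $g$ be even and $C^1$ with $\|g\|<\infty$, and let $G(y)=E[g(X_j)\mid Y_j=y]$. Then*

$$E\,G'(Y_j)^2\le\frac{s^2\|g\|^2}{\kappa^3(1-5s)^3}.$$

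*Proof.* We may assume $\|g\|=1$. Fix $y\ge0$, put $u=\sqrt s\,y$, and let $X$ have density (3). Then $G'(y)=\sqrt s\operatorname{Cov}(g(X),X)$. For any odd function $o$,

$$E\big[o(X)\,\big|\,|X|\big]=o(|X|)\tanh(u|X|).$$

If $o$ is nondecreasing, the right side is nondecreasing in $|X|$.

Let $\Omega$ be an even primitive of $w$. The functions $\Omega$ and $\Omega\pm g$ are nondecreasing in $|x|$. Therefore (F4) gives $\operatorname{Cov}(\Omega\pm g,X)\ge0$ and $\operatorname{Cov}(\Omega,W_j'(X))\ge0$. It follows that

$$\kappa|\operatorname{Cov}(g,X)|\le\operatorname{Cov}\big(\Omega,\ \kappa X+W_j'(X)-u\big)=E\,w(X),$$

where the equality is integration by parts.

Since $E\,w(X)=E[w(|X|)\tanh(u|X|)]$, (F4) lets us replace $W_j$ by zero. The resulting Gaussian integral gives

$$|G'(y)|\le\frac{s|y|}{\kappa^2(1-4s)^{3/2}}\exp\Big(\frac{2s^2y^2}{\kappa(1-4s)}\Big).$$

This bound is nondecreasing in $|y|$, so (F4) also lets us replace the density of $Y_j$ by $\varphi_\kappa$. Hence

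$$E\,G'(Y_j)^2\le\frac{s^2}{\kappa^3\,[(1-4s)(1-4s-8s^2)]^{3/2}}.$$

The expression in brackets exceeds $(1-5s)^2$ by $s(2-17s+32s^2)$, which is positive for $s\le1/6$. ∎

**Lemma 2.** *Let $\eta_j$ and $G_j$ be smooth even functions which, with their first derivatives, grow at most exponentially. Then*

$$\Big|\sum_{j\ne l}\operatorname{Cov}\big(\eta_j(Y_j),G_l(Y_l)\big)\Big|\le\frac\kappa2\Big(\sum_jE\,\eta_j'(Y_j)^2\Big)^{1/2}\Big(\sum_lE\,G_l'(Y_l)^2\Big)^{1/2}.$$

*Proof.* The sum on the left is a symmetric bilinear form in $(\eta,G)$. At $\eta=G$, it equals

$$\operatorname{Var}\Big(\sum_jG_j(Y_j)\Big)-\sum_j\operatorname{Var}G_j(Y_j).$$

By (F3), each of these two terms lies between $0$ and $\frac\kappa2\sum_jE\,G_j'(Y_j)^2$. This proves the bound when $\eta=G$. Polarization, followed by optimizing the rescaling $(\eta,G)\mapsto(c\eta,G/c)$, gives the general case. ∎

The constant in Lemma 2 does not depend on the number of targets that the sensor covers.

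**Lemma 3.** *For each $x>0$, there is a function $\eta_{j,x}$ of the kind in Lemma 2, with $E\,\eta_{j,x}(Y_j)=0$, such that every even $F$ with $E\,F(Y_j)^2<\infty$ satisfies*

$$\frac d{dx}E[F(Y_j)\mid X_j=x]=E\,[F(Y_j)\,\eta_{j,x}(Y_j)].$$

*Moreover, $\big(E\,\eta_{j,x}'(Y_j)^2\big)^{1/2}\le s\kappa(2+s)\,w(x)$.*

*Proof.* Drop the index $j$, and let $E_0$ denote expectation under the density proportional to $h\varphi$. Put

$$t=\sqrt s\,x,\qquad C(t)=E_0\cosh(tY),\qquad \mu=C'(t)/C(t),\qquad\lambda=\omega'/\omega.$$

Given $X=x$, the density of $Y$ is proportional to $h(y)\varphi(y)e^{ty}$. Thus $C\ge1$, and (F2) gives $0\le\mu\le t$. By (4) and (F4),

$$\omega\ge1,\qquad 0\le\lambda(y)\le sy/\kappa\ \ (y\ge0),\qquad E_0\omega\le E\,e^{sZ^2/2\kappa}=\sqrt\kappa.$$

For even $F$, we have $E[F(Y)\mid X=x]=E[F(Y)R_x(Y)]$, where

$$R_x(y)=\frac{\cosh(ty)}{C(t)}\,\frac{E_0\omega}{\omega(y)}.$$

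Take $\eta_x=\partial_xR_x$. It is even, has the required growth, and has mean zero because $E\,R_x(Y)=1$. Differentiating in $y$ gives

$$\eta_x'(y)=\frac{\sqrt s\,E_0\omega}{C\,\omega(y)}\,A(y),\qquad A(y)=(1-\mu t-\lambda y)\sinh ty+(ty+\lambda\mu)\cosh ty.$$

For $y\ge0$, the inequality $\sinh ty\le ty\cosh ty$ yields

$$-(t^2+sy^2/\kappa)\,ty\cosh ty\ \le\ A(y)\ \le\ (2+s)\,ty\cosh ty.$$

Since $v\le2e^{v/4}$ for $v\ge0$, and $A$ is odd, we obtain

$$A(y)^2\le(2+s)^2\,t^2y^2\cosh^2(ty)\,e^{t^2/2+sy^2/2\kappa}.$$

Now $E\,\eta_x'(Y)^2=s\,(E_0\omega)\,E_0[A^2/(\omega C^2)]$. Using $\omega C\ge1$, this is at most

$$s\sqrt\kappa\,(2+s)^2t^2e^{t^2/2}\,E_0\Big[\frac{\cosh tY}{C}\cdot Y^2\cosh(tY)\,e^{sY^2/2\kappa}\Big].$$

The last expectation is the mean of a nondecreasing function of $|Y|$ under the density proportional to $h(y)\varphi(y)\cosh ty$. Deleting $h$, by (F4), bounds it by

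$$e^{-t^2/2}E\big[Z^2\cosh^2(tZ)\,e^{sZ^2/2\kappa}\big]=e^{-t^2/2}\kappa^{3/2}\,\frac{1+(1+4\kappa t^2)e^{2\kappa t^2}}2.$$

The fraction is at most $(1+2\kappa t^2)e^{2\kappa t^2}\le e^{4\kappa t^2}$. Therefore

$$E\,\eta_x'(Y)^2\le s\kappa^2(2+s)^2t^2e^{4\kappa t^2}=\big(s\kappa(2+s)w(x)\big)^2.\qquad∎$$

We now combine the three steps.

**Lemma 4.** *Suppose that the incoming exponents $W_j$ and $\tilde W_j$ produce the outgoing exponents $U_j$ and $\tilde U_j$. Then*

$$\Big(\sum_j\|\tilde U_j-U_j\|^2\Big)^{1/2}\le\frac1{(\sigma^2-5)^2}\Big(\sum_j\|\tilde W_j-W_j\|^2\Big)^{1/2}.$$

*Proof.* Put $g_j=\tilde W_j-W_j$. For $0\le\theta\le1$, let $U_j^\theta$ be the output for the inputs $W_l+\theta g_l$, and take expectations under the corresponding law (2). The likelihood is bounded and the $g_l$ grow at most quadratically, so we may differentiate (1) under the integral. Up to a term independent of $x$,

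$$\partial_\theta U_j^\theta(x)=E\Big[\sum_{l\ne j}g_l(X_l)\,\Big|\,X_j=x\Big]=E[F_j(Y_j)\mid X_j=x].$$

Here $G_l(y)=E[g_l(X_l)\mid Y_l=y]$ and $F_j(y)=E[\sum_{l\ne j}G_l(Y_l)\mid Y_j=y]$, and the second equality uses the conditional independence in (3). Both $G_l$ and $F_j$ are even. Also, $G_l$ is smooth, and $G_l$ and $G_l'$ have polynomial growth.

Choose points $x_j>0$ and real numbers $c_j$ with $\sum_jc_j^2=1$. By Lemma 3,

$$\partial_\theta\sum_jc_j\frac{(U_j^\theta)'(x_j)}{w(x_j)}=\sum_{j\ne l}\operatorname{Cov}\Big(\frac{c_j\,\eta_{j,x_j}(Y_j)}{w(x_j)},\ G_l(Y_l)\Big).$$

By Lemmas 1–3, the absolute value of the right side is at most $(\sum_l\|g_l\|^2)^{1/2}$ times

$$\frac\kappa2\cdot s\kappa(2+s)\cdot\frac{s}{\kappa^{3/2}(1-5s)^{3/2}}\le\frac{s^2e^s}{(1-5s)^{3/2}}\le\frac{s^2}{(1-5s)^2}=\frac1{(\sigma^2-5)^2}.$$

Integrate over $\theta$, and take the supremum over the $c_j$ and $x_j$. ∎

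**Arbitrary Topology.** Lemma 4 can be summed over the sensors of any network, which gives the following theorem.

**Theorem 1.** *Consider a network with $e$ edges, admissible likelihoods, and at most $\Delta\ge2$ sensors per target. If*

$$\sigma^2>\sqrt{\Delta-1}+5,$$

*then (1) has exactly one admissible fixed point, up to normalization, and converges to it from all admissible initial messages. With an absolute constant $K$, for all targets $j$ and all $k\ge1$,*

$$|V_j^{(k)}-V_j^*|\le K\sqrt e\;\vartheta^{\,k-1},\qquad\vartheta=\frac{\Delta-1}{(\sigma^2-5)^2}<1.$$

*Proof.* The hypothesis implies $s<1/6$. Give $\mathcal U^e$ the complete metric $(\sum_{ij}\|\tilde U_{ij}-U_{ij}\|^2)^{1/2}$. The incoming exponents are $W_{ij}=\sum_{i'\ne i}U_{i'j}$, so the Cauchy–Schwarz inequality gives

$$\sum_i\|\tilde W_{ij}-W_{ij}\|^2\le(\Delta-1)^2\sum_i\|\tilde U_{ij}-U_{ij}\|^2.$$

By Lemma 4, the iteration is a $\vartheta$-contraction of $\mathcal U^e$. It enters this space after one step, and the space has diameter at most $s\sqrt e$. This proves the claims about the fixed point.

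Let $g$ be the difference between the exponents of the $k$th belief and the limiting belief at a target. Then $\|g\|\le\sqrt\Delta\,s\sqrt e\,\vartheta^{k-1}\le\sqrt e\,\vartheta^{k-1}$. Along the segment between these exponents, the variance has derivative $-\operatorname{Cov}(X^2,g(X))$. Since $2\kappa s\le7/18<1/2$, we have $|g(x)|\le\|g\|\,x^2\exp(7x^2/18)$. Comparison with $\varphi$ through (F4) bounds the covariance by $K\|g\|$. ∎

Theorem 1 reaches well into the range where the means are unstable. To see this, let $\Delta$ sensors each cover all $m$ targets, with $\ell(y)=\exp(-(\sum_jy_j)^2/2)$. If all incoming densities are $\mathcal N(\mu,v)$ with $v\le1$, one iteration keeps the variance at most one and multiplies $\mu$ by

$$-\frac{(\Delta-1)(m-1)}{m\sigma^2+(m-1)v+\Delta}.$$

For $\sigma^2<\Delta-2$ and large $m$, every start with $\mu\ne0$ diverges. Thus evenness of the initial messages cannot be dropped from Theorem 1.

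## 3. NONCONVERGENCE OF MESSAGE VARIANCES

We now let $\sigma>0$ be arbitrary and consider $n$ identical sensors, each covering all $m$ targets. For parameters $a\ge0$ and $\beta>0$, the likelihood is

$$\ell(y)=e^{-a\sqrt m\,|y|}\;\mathbf 1\{|y|^2\le\beta m\}.\tag{5}$$

If all initial messages are equal, they remain equal, and (1) becomes a map $\Phi_m:\mathcal U\to\mathcal U$. In this section, $\mathcal U$ carries a metric for locally uniform convergence. It is then compact. By dominated convergence, $\Phi_m$ and the belief variance are continuous on it. Write $U_p(x)=px^2/2$ for $0\le p\le s$.

We first find the limit of $\Phi_m$ for many targets. Given $U\in\mathcal U$, define the densities

$$\nu\propto\varphi\,e^{-(n-1)U},\qquad N=\nu*\varphi_{\sigma^2},\qquad N_r(y)\propto N(y)e^{-ry^2/2}\quad(r\ge0).$$

By (4), after rescaling, $(1+\sigma^2)^{-1}\le-(\log N)''\le s$. Since $\nu$ is even with variance at most one, Jensen's inequality also gives

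$$e^{-s/2}\varphi_{\sigma^2}(y)\le N(y)\le\varphi_{\sigma^2}(0).\tag{6}$$

Let $B(r)$ be the second moment of $N_r$. It decreases strictly to zero, and $B(r)\ge1/(r+s)$ by (F4). By (F2),

$$-B'(r)=\tfrac12\operatorname{Var}_{N_r}(Y^2)<2B(r)/r\qquad(r>0).$$

Hence $r\sqrt{B(r)}$ increases strictly from zero to infinity. Define

$$r(U)=\min\{r\ge0:\ B(r)\le\beta,\ r\sqrt{B(r)}\ge a\},\qquad \Phi(U)=U_p\ \text{ with }\ p=\frac{r(U)}{1+\sigma^2r(U)}.\tag{7}$$

**Lemma 5.** *The map $\Phi$ is continuous, and $\Phi_m\to\Phi$ uniformly on $\mathcal U$.*

*Proof.* By compactness, it suffices to show that $\Phi_m(U^m)\to\Phi(U)$ whenever $U^m\to U$, with $m\to\infty$ along any sequence. The densities $N^m$ associated with $U^m$ converge uniformly to $N$. Let $P^m\propto\ell\cdot(N^m)^{\otimes m}$, and let $b^m$ be its one-dimensional marginal.

Write $D$ for relative entropy and $\mathsf m_2$ for the second moment. We claim that $N_{r(U)}$ is the unique minimizer of

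$$J(b)=D(b\|N)+a\sqrt{\mathsf m_2(b)}\quad\text{subject to}\quad\mathsf m_2(b)\le\beta.$$

A feasible law with $\mathsf m_2(b)>B(0)$ is worse than $N$, and one with $\mathsf m_2(b)=0$ has $J=\infty$. If $\mathsf m_2(b)=B(r)$, then $J(b)=D(b\|N_r)+J(N_r)$. Finally,

$$\frac d{dr}J(N_r)=\frac{-B'(r)}{2\sqrt{B(r)}}\big(r\sqrt{B(r)}-a\big).$$

The claim follows from the monotonicity of $B$ and of $r\sqrt{B(r)}$.

By the Gibbs variational principle, $P^m$ minimizes

$$J_m(P)=\frac1mD\big(P\,\|\,(N^m)^{\otimes m}\big)+\frac a{\sqrt m}E_P|Y|$$

among laws on the ball $|y|^2\le\beta m$. For $r>r(U)$, compare it with $N_r^{\otimes m}$ conditioned on that ball. The conditioning event has probability tending to one, because $B(r)<\beta$. By (6), $|\log(N_r/N^m)|$ is bounded by a fixed multiple of $1+y^2$. Dominated convergence and $E|Y|\le(E|Y|^2)^{1/2}$ then give

$$\limsup_mJ_m(P^m)\le J(N_r).$$

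In the other direction, superadditivity of relative entropy with respect to a product, and (F2) applied to $|Y|$, give

$$J_m(P^m)\ge D(b^m\|N^m)+a\sqrt{\big(\mathsf m_2(b^m)-(1+\sigma^2)/m\big)_+}\,.$$

Since $\mathsf m_2(b^m)\le\beta$, the laws $b^m$ are tight. By lower semicontinuity, every weak limit $b$ is feasible and has $J(b)\le J(N_r)$. Letting $r\downarrow r(U)$ shows that $b^m\to N_{r(U)}$ weakly.

The outgoing message is proportional to

$$\int\frac{\varphi_{\sigma^2}(y-x)}{N^m(y)}\,b^m(y)\,dy.$$

For fixed $x$, the ratio converges locally uniformly in $y$, and by (6) it is at most $e^{s/2+sxy}$. Each $b^m$ is even and $(1+\sigma^2)^{-1}$-log-concave, so (F4) gives uniform integrability. The message therefore converges to a constant multiple of $\int\varphi_{\sigma^2}(y-x)e^{-r(U)y^2/2}dy$, whose exponent is $\Phi(U)$. Pointwise convergence in $\mathcal U$ is locally uniform. ∎

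With $a=0$, the sensors are energy detectors. In the limit, a detector sends a constant message when its incoming densities already put the average energy below its threshold. If the other sensors are influential enough, all detectors do so simultaneously, and the beliefs return to the prior.

**Theorem 2.** *Let $n\ge3$ and $0<\sigma^2<\sqrt{n-1}-1$. Choose $\tau$ and define $p$ by*

$$\frac{\sigma^4+2\sigma^2}{n-2}<\tau<1,\qquad p=\frac{1-\tau}{\sigma^4+2\sigma^2+\tau}.$$

*Use (5) with $a=0$ and $\beta=\sigma^2+\tau$, and start from constant messages. For every $\varepsilon>0$ and all sufficiently large $m$, every target $j$ satisfies*

$$|V_j^{(2k)}-1|<\varepsilon,\qquad\Big|V_j^{(2k+1)}-\frac1{1+np}\Big|<\varepsilon\qquad\text{for all }k\ge0.$$

*Proof.* The interval for $\tau$ is nonempty exactly when $(1+\sigma^2)^2<n-1$. At $U=0$, we have $N=\varphi_{1+\sigma^2}$ and $r(0)=(\sigma^2+\tau)^{-1}-(1+\sigma^2)^{-1}$. Substitution in (7) gives $\Phi(0)=U_p$.

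At $U_p$, the density $\nu$ has variance $1/(1+(n-1)p)$. The lower bound on $\tau$ says precisely that this variance is less than $\tau$. Hence $B(0)<\beta$, and so $\Phi=0$, throughout a neighborhood of $U_p$.

Choose a ball $\mathcal B_1$ about $U_p$ inside this neighborhood. Choose a ball $\mathcal B_0$ about $0$ that $\Phi$ maps into the ball about $U_p$ of half the radius. Take both small enough that the belief variance differs by less than $\varepsilon$ from its value at the center. By Lemma 5, for large $m$ we have $\Phi_m(\mathcal B_0)\subset\mathcal B_1$ and $\Phi_m(\mathcal B_1)\subset\mathcal B_0$. ∎

Let $\sigma_c^2(\Delta)$ be the infimum of the noise variances at which the belief variances converge for all networks with at most $\Delta$ sensors per target, all admissible likelihoods, and all admissible initial messages. Extra noise can be absorbed into the likelihood, so this guarantee is monotone in $\sigma$. Theorems 1 and 2 give

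$$\boxed{\ \sqrt{\Delta-1}-1\ \le\ \sigma_c^2(\Delta)\ \le\ \sqrt{\Delta-1}+5\qquad(\Delta\ge3).\ }$$

The hypotheses of [1], applied to the covariances of the soft decisions, do not prevent the oscillation. Take $n=3$, $\sigma^2=1/10$, and $\tau=1/4$, so that $p=75/46$. Each soft decision is rotationally invariant, with marginals proportional to $\varphi e^{-\Phi_m(0)}$. Its covariance is therefore $v_mI$, with $v_m\to46/121<1/2$. For large $m$, it satisfies the assumption $\Sigma_i^{-1}\succ2I$ that [1] makes on this network. The Gaussians with the same moments are product densities, so for them $T=0$. Nevertheless, the variances alternate forever between approximately $1$ and $46/271$.

**Chaos.** With $a>0$, the limiting map has both an increasing and a decreasing branch. The initial variance can then encode an infinite binary sequence.

**Theorem 3.** *Use (5) with $n=6$, $a=1$, and $\beta=1/49$. Fix $\sigma>0$ sufficiently small, and then $m$ sufficiently large. For every binary sequence $(\epsilon_k)_{k\ge0}$ without two consecutive ones, there is a common centered Gaussian initial message such that, for all $j$ and $k$,*

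$$V_j^{(k)}>1/51\ \text{ if }\epsilon_k=0,\qquad V_j^{(k)}<1/51\ \text{ if }\epsilon_k=1.$$

*Proof.* Define the continuous function $Q(U)=1+10\,U(1)$. On the Gaussian segment $\mathcal G=\{U_p:0\le p\le s\}$, it equals the precision $q=1+5p$ of $\nu$. By (7), $\Phi$ sends $q$ to

$$f_\sigma(q)=1+\frac{5r}{1+\sigma^2r},\qquad r=\max\Big\{49-\tilde q,\ \frac{1+\sqrt{1+4\tilde q}}2\Big\},\qquad\tilde q=\frac q{1+\sigma^2q}.$$

At $\sigma=0$, the values of this formula at $q=37,42,43,60$ are $61,\ 36,\ 36.38\ldots,\ 42.31\ldots$. Fix $\sigma$ so small that $s\ge12$ and

$$f_\sigma(37)>60,\quad f_\sigma(42)<37,\quad f_\sigma(43)<37,\quad f_\sigma(60)>42.\tag{8}$$

Put $I_0=[37,42]$ and $I_1=[43,60]$. On $\mathcal G$, the belief precision is $1+\frac65(q-1)$. It is at most $50.2$ for $q\in I_0$, and at least $51.4$ for $q\in I_1$.

By Lemma 5, every orbit starting in $\mathcal G$ stays within a distance $\delta_m\to0$ of $\mathcal G$. By compactness and Lemma 5, for large $m$ every $U$ within that distance has two properties:

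1. If $Q(U)$ is $37$, $42$, $43$, or $60$, then $Q(\Phi_m(U))$ obeys the corresponding inequality in (8).
2. The belief variance exceeds $1/51$ if $Q(U)\in I_0$, and is below $1/51$ if $Q(U)\in I_1$.

The functions $Q_k(p)=Q(\Phi_m^k(U_p))$ are continuous. We construct nested compact intervals $H_k\subset[0,s]$ with $Q_k(H_k)=I_{\epsilon_k}$. The interval $H_0$ exists because $s\ge12$. Given $H_k$, property 1 and the intermediate value theorem show that $Q_{k+1}(H_k)$ contains $I_0\cup I_1$ if $\epsilon_k=0$, and contains $I_0$ if $\epsilon_k=1$. Some compact subinterval $H_{k+1}$ is therefore mapped onto $I_{\epsilon_{k+1}}$. By property 2, any $p\in\bigcap_kH_k$ gives the required initial message. ∎

The number of patterns of length $k$ in Theorem 3 grows as the $k$th power of the golden ratio. In particular, one fixed network has uncountably many variance sequences that are not eventually periodic.

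**Three Targets.** The preceding examples use a fixed number of sensors and many targets. Oscillation also occurs in the opposite regime.

**Theorem 4.** *Let $n$ sensors each cover the same three targets, with $\sigma^2=1/n$ and $\ell(y)=\mathbf 1\{|y|\le1\}$. Start from constant messages. For all sufficiently large $n$, we have $V_j^{(2k)}>0.07$ and $V_j^{(2k+1)}<0.05$ for all $j$ and $k$.*

*Proof.* All messages equal one even function $M$, which is nonincreasing in $|x|$. With $X_2,X_3$ independent and of density $\nu\propto\varphi M^{n-1}$, the next message is

$$M^+(x)=\Pr\big(|(x,X_2,X_3)+\sigma Z|\le1\big).$$

For large $n$, $\Pr(|\sigma Z|>0.004)\le n^{-2}$.

Call $M$ *wide* if $M(0.9)\ge(1-2n^{-2})M(0)$. Constant messages are wide. If $M$ is wide and $n\ge4$, both $\nu$ and the belief are at least $\varphi/2$ on $[-0.9,0.9]$. The belief variance is then at least $\frac12\int_{-0.9}^{0.9}x^2\varphi(x)\,dx>0.07$. Also, $R=X_2^2+X_3^2$ lies in $[0.97,0.98]$ with probability at least $2c$, for an absolute constant $c>0$. Since

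$$M^+(0.1)\ge\Pr(R\le0.98)-n^{-2},\qquad M^+(0.2)\le\Pr(R<0.97)+n^{-2},$$

we get $M^+(0.2)\le(1-c)M^+(0.1)$ for large $n$. Call a message with this property *narrow*.

If $M$ is narrow, both $\nu$ and the belief are at most $K'(1-c)^{n-1}\varphi$ on $|x|\ge0.2$, where $K'=1/\Pr(|Z_1|\le0.1)$. The belief variance is thus at most $0.04+o(1)$. Moreover, $|X_2|,|X_3|\le0.2$ with probability at least $1-n^{-2}$. Hence $M^+(0.9)\ge1-2n^{-2}$, and $M^+$ is wide. The messages therefore alternate between wide and narrow. ∎

## 4. CONCLUSION

We have studied parallel, undamped belief propagation for the Gaussian mixtures that arise from even log-concave reports on noisy measurements, with even log-concave initial messages. In this class, convergence of the variances on all topologies has a critical noise variance between $\sqrt{\Delta-1}-1$ and $\sqrt{\Delta-1}+5$. At low noise, the variances can oscillate or be chaotic although the means are exact. Oscillation occurs even when the Gaussians with the same moments satisfy both conditions of [1].

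The additive constant in the threshold remains undetermined. In particular, we do not know whether energy detectors are exactly the worst case.

## 5. REFERENCES

[1] E. C. Liu and J. M. F. Moura, "Fusion in sensor networks: convergence study," *Proc. IEEE ICASSP*, 2004.

[2] P. Rusmevichientong and B. Van Roy, "An analysis of belief propagation on the turbo decoding graph with Gaussian densities," *IEEE Trans. Inform. Theory*, vol. 47, no. 2, pp. 745–765, 2001.

[3] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," *Neural Computation*, vol. 13, pp. 2173–2200, 2001.

[4] J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura, "Convergence analysis of distributed inference with vector-valued Gaussian belief propagation," arXiv:1611.02010.

[5] J. M. Mooij and H. J. Kappen, "Sufficient conditions for convergence of the sum-product algorithm," *IEEE Trans. Inform. Theory*, vol. 53, no. 12, pp. 4422–4437, 2007.

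[6] C. C. Moallemi and B. Van Roy, "Convergence of the min-sum algorithm for convex optimization," arXiv:0705.4253.

[7] D. Lacker and J. Zhang, "Stationary solutions and local equations for interacting diffusions on regular trees," arXiv:2111.05416.

[8] D. Gamarnik and K. Ramanan, "Uniqueness of Gibbs measures for continuous hardcore models," arXiv:1708.04263.

[9] K. P. Murphy, Y. Weiss, and M. I. Jordan, "Loopy belief propagation for approximate inference: an empirical study," *Proc. UAI*, 1999.

[10] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *J. Funct. Anal.*, vol. 214, pp. 410–427, 2004.

[11] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, pp. 768–793, 1984.

[12] T.-Y. Li and J. A. Yorke, "Period three implies chaos," *Amer. Math. Monthly*, vol. 82, pp. 985–992, 1975.

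[13] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[14] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, pp. 366–389, 1976.
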